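# THE MINIMAX GAIN FROM A HEAVY-TAILED AUXILIARY MEAN FOR BOUNDED RESPONSES, AND A √2 THRESHOLD FOR NONNEGATIVE CALIBRATION WEIGHTS

Claude

*Autonomous unpublished manuscript*

In two phase sampling, generalized empirical likelihood weights use the $N$ Phase I subjects through the mean of an auxiliary variable. We determine how much can be gained from this mean when the variance is infinite. The auxiliary variable is scalar, with a density that has two-sided power tails of index $\alpha\le2$. The selection probability is constant, and the parameter is the mean of a bounded response. Among all estimators based on the Phase II data and the Phase I mean, the local minimax relative reduction in mean squared error has rate $1/\log N$ for $\alpha=2$, $N^{1-2/\alpha}$ for $1<\alpha<2$, and $(\log N)^2/N$ for $\alpha=1$. We find the exact constants. For $\alpha<1$ the reduction is $O(1/N)$. Nonnegative weights that solve the calibration equation attain the optimal constant when $\alpha>\sqrt2$. When $\alpha<\sqrt2$ and the response is, for example, binary, all such weights are worse in the minimax sense than ignoring Phase I.

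*Keywords and phrases:* Auxiliary data, Calibration, Fisher information, Minimax lower bound, Stable law, Two phase sampling.

## 1. Introduction.

Let $(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d., and suppose that $\theta=\mathbb E[Y]$ is to be estimated. In a two phase design, $Y$ is measured on a subsample only. We take the selection probability to be constant and condition on the subsample, which we label $1,\dots,n$. For a real function $u$, put $U_i=u(X_i)$. A calibration estimator is a weighted mean $\sum_{i\le n}w_iY_i$ whose weights sum to one and satisfy
$$\sum_{i=1}^n w_iU_i=\bar u_N\triangleq\frac1N\sum_{i=1}^NU_i.\tag{1.1}$$
Such estimators were developed by Deville and Särndal (1992) and Hellerstein and Imbens (1999), among others.

Chan, Liu, Yam and Yung, in the manuscript cited below as Chan et al., solve (1.1) by the generalized empirical likelihood (GEL) of Newey and Smith (2004). Under conditions that include a finite variance of $U$, they obtain a uniform rate for the weights and the limit law of the estimator. If $n/N\to K$, the asymptotic variance of the Phase II mean is reduced by the fraction $(1-K)\operatorname{corr}(Y,U)^2$. Their simulations with $t_2$ and Cauchy variables suggest that a substantial improvement may survive infinite variance, and they leave this question open.

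We answer it for bounded responses, when $U$ has a density with two-sided power tails of index $\alpha\le2$ and $0<K<1$. Every GEL estimator is a function of the Phase II data and $\bar u_N$, and our lower bounds hold for all such functions. None reduces the mean squared error by a fixed fraction throughout a neighborhood of the true distribution. For $1\le\alpha\le2$ we find the best reduction, with its constant, and construct weights that come arbitrarily close to it.

For nonnegative weights, insisting on (1.1) has a separate relative cost. For a binary response, say, this cost is at least of order $N^{1-\alpha}$. It exceeds the possible gain when $\alpha<\sqrt2$, whereas for $\alpha>\sqrt2$ we show that the cost can be made negligible.

Efficiency bounds for combining individual data with summary statistics were given by Hu, Wang, Li and Miao (2022). They require a root-$N$ asymptotically normal summary, which $\bar u_N$ is not. We need instead the Fisher information in a heavy-tailed sum of $m$ terms. Dembo, Kagan and Shepp (2001) used the Hoeffding decomposition to study conditional expectations given a sum, and their inequality bounds this information by $O(m)$. Johnson (2020) used higher order terms of the decomposition, under a spectral gap condition that forces all moments to be finite. Bobkov, Chistyakov and Götze (2014) proved convergence of the Fisher information for location to that of a stable limit. Our Theorem 2.1 treats all bounded scores at once and assumes no smoothness of the density. For $\alpha<2$ it determines the square root of the information up to an error that is bounded in $m$.

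Section 2 proves this information bound. Section 3 derives the minimax gain, and Section 4 treats weights that satisfy (1.1).

## 2. Information in the auxiliary mean and its rate of growth.

Put $m=N-n$. Given the Phase II data, observing $\bar u_N$ is the same as observing the sum $S_m$ of the remaining $m$ values of $U$. This sum is independent of the Phase II data. We use the following conditions.

**Assumption 2.1** For some $0<\alpha\le2$ and $A\ge1$, $U$ has a density $p$ with $A^{-1}\le(1+|x|)^{1+\alpha}p(x)\le A$ for all $x$.

**Assumption 2.2** $|x|^{1+\alpha}p(x)\to c_\pm$ as $x\to\pm\infty$.

Student's distribution with $\alpha$ degrees of freedom satisfies both. The variance is infinite even when $\alpha=2$. Throughout,
$$a\triangleq m^{1/\alpha},\qquad \tau_b(x)\triangleq x1\{|x|\le b\}.$$
The positive constants $c,C$ may change from line to line and never depend on the sample sizes.

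For $\alpha<2$, let $\Pi$ have density $c_\pm|x|^{-1-\alpha}$ on the two half-lines, and let $Z$ be the stable variable with
$$\log\mathbb Ee^{itZ}=\int\big(e^{itx}-1-it\tau_1(x)\big)\,\Pi(dx).$$
Since $c_\pm>0$, its density $f$ is smooth, is comparable to $(1+|z|)^{-1-\alpha}$, and satisfies $|f'|\le Cf$ (Zolotarev, 1986, Chapter 2; Bobkov, Chistyakov and Götze, 2014). Hence $J\triangleq\int f'^2/f$ is finite and positive.

For a function $q$ with $\int q=0$ and $\int q^2/p<\infty$, define
$$\chi_m(q)\triangleq\left(\int\frac{(q*p^{*(m-1)})^2}{p^{*m}}\right)^{1/2},\qquad I_m(q;p)\triangleq m^2\chi_m(q)^2.$$
Then $\chi_m$ is a seminorm. If a family of densities passes through $p$ with derivative $q$, the Fisher information in $S_m$ is $I_m(q;p)$. Put $H_m=1$ for $\alpha<2$ and $H_m=\log(2m)$ for $\alpha=2$.

**Theorem 2.1.** *Under Assumption 2.1 there are numbers $0\le\beta_m(p)\le Cm^{1-1/\alpha}$ such that, for all $m\ge1$ and all $q$ with $\int q=0$ and $|q|\le p$,*
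$$\left|\,I_m(q;p)^{1/2}-\beta_m(p)\Big|\int\tau_a\,q\Big|\,\right|\le CH_m.\tag{2.1}$$
*Here $C$ depends only on $\alpha$ and $A$. If $\alpha>1$, then $\int\tau_aq$ may be replaced by $\int xq$. If $\alpha<2$ and Assumption 2.2 also holds, then for densities $\tilde p$,*
$$m^{1/\alpha-1}\beta_m(\tilde p)\to\sqrt J\quad\text{as }m\to\infty\text{ and }\sup|\tilde p/p-1|\to0.\tag{2.2}$$

For $1<\alpha<2$, a sum of $m$ observations is therefore worth about $m^{2-2/\alpha}$ observations in a direction that changes the mean of $U$. It is worth a bounded number in a direction that does not.

The proof uses four lemmas. The constants in the first three depend only on $\alpha$, $A$ and the integer $k$.

**Lemma 2.1.** *If $k\le m$ and $q_1,\dots,q_k$ have integral zero and finite $\chi_1$, then*
$$\int\frac{(q_1*\dots*q_k*p^{*(m-k)})^2}{p^{*m}}\le\binom mk^{-1}\prod_{l=1}^k\chi_1(q_l)^2.$$
*In particular, $\chi_m\le m^{-1/2}\chi_1$.*

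**Proof.** Write $S_m=U_1+\dots+U_m$. Let $\Psi$ be the average of $\prod_l(q_l/p)(U_{i_l})$ over all $k$-tuples of distinct indices. The left side equals $\mathbb E[\mathbb E(\Psi\mid S_m)^2]$, so it is at most $\mathbb E\Psi^2$. Grouping tuples by their set of indices writes $\Psi$ as an average of $\binom mk$ orthogonal variables. Each has $L^2$ norm at most $\prod_l\chi_1(q_l)$. $\square$

For $L\ge1$ and $j\geq1$, call $v$ an *$(L,j)$-atom* if $|v|\le L^{-1}1_{[-L,L]}$ and $\int x^iv=0$ for $0\le i<j$. Let $M_j(L)$ be the supremum of $\chi_m(v)$ over these atoms. The next lemma converts vanishing moments into convolution factors.

**Lemma 2.2.** *Under Assumption 2.1, $M_k(L)\le C(L^\alpha/m)^{k/2}$ for $m\ge k$ and $L\ge1$.*

**Proof.** Let $\psi(x)=L^{-1}(1-|x|/L)_+$, and let $\delta_0$ be the unit mass at zero. If $v$ is an $(L,j)$-atom with $j\ge2$, its primitive $V$ is supported in $[-L,L]$ and satisfies $|V|\le1$. Integration by parts shows that $V/L$ is an $(L,j-1)$-atom and that
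$$v=v*(\delta_0-\psi)+(V/L)*(L\psi').$$
Iterating, we write an $(L,k)$-atom as a sum of $2^{k-1}$ terms $w*\nu_2*\dots*\nu_k$. In each term $w$ is an $(L,1)$-atom, and each $\nu_l$ is $\delta_0-\psi$ or $L\psi'$. All these factors have total mass zero.

If $|g|\le L^{-1}1_{[-L,L]}$, then $|g|+|g*p|\le CL^\alpha p$. Indeed, the left side is at most $2/L$ for $|x|\le2L$, and at most $Cp(x)$ elsewhere. Thus $q_1=w$ and $q_l=\nu_l*p$, $l\geq2$, satisfy $|q_l|\le CL^\alpha p$ and $\int|q_l|\le2$. It follows that $\chi_1(q_l)^2\le CL^\alpha$. Since
$$w*\nu_2*\dots*\nu_k*p^{*(m-1)}=q_1*\dots*q_k*p^{*(m-k)},$$
Lemma 2.1 gives the result. $\square$

We now pass from many vanishing moments to two, in the manner of the inequality of Marchaud (1927) for moduli of smoothness.

**Lemma 2.3.** *Under Assumption 2.1, $M_2(L)\le C(L/a)^2$ for $1\le L\le a$.*

**Proof.** Let $k=\lceil5/\alpha\rceil\ge3$. If $m<k$, then $a$ is bounded and the claim follows from $M_2\le M_1\le C$. Let $m\ge k$. We show by downward induction on $j=k,\dots,2$ that
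$$M_j(L)\le C(L/a)^{\min(j,5/2)},\qquad1\le L\le a.$$
Lemma 2.2 gives the case $j=k$.

For $2\le j<k$, fix a bounded function $\phi$ supported in $[-1,1]$ with $\int x^i\phi=0$ for $i<j$ and $\int x^j\phi=1$. Put $\phi_L(x)=L^{-1}\phi(x/L)$. Then $\phi_L-2^{-j}\phi_{2L}$ is a bounded multiple of a $(2L,j+1)$-atom. Let $r$ be the largest integer with $2^rL\le a$. Telescoping gives
$$
\begin{aligned}
\chi_m(\phi_L)&\le C\sum_{0\le l<r}2^{-jl}M_{j+1}(2^{l+1}L)+C2^{-jr}M_1(2^rL)\\
&\le C(L/a)^{5/2}\sum_{0\le l<r}2^{(5/2-j)l}+C(L/a)^j\\
&\le C(L/a)^{\min(j,5/2)}.
\end{aligned}
$$
Every $(L,j)$-atom is a bounded multiple of $\phi_L$ plus a bounded multiple of an $(L,j+1)$-atom. This completes the induction. $\square$

The last lemma is a locally uniform version of the classical local limit theorem for stable laws.

**Lemma 2.4.** *Suppose that Assumptions 2.1–2.2 hold with $\alpha<2$, that $m\to\infty$, and that $\sup|\tilde p/p-1|\to0$. Under $\tilde p$, the densities of*
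$$Z_m\triangleq\frac{S_m-m\mathbb E\tau_a(U)}a\qquad\text{and}\qquad\frac{S_{m-1}-m\mathbb E\tau_a(U)}a$$
*converge uniformly to $f$.*

**Proof.** The characteristic function $\varphi$ of $\tilde p$ satisfies
$$\varphi(t/a)=1+\frac{it\,\mathbb E\tau_a(U)}a+\frac1m\int\big(e^{itx}-1-it\tau_1(x)\big)\,ma\,\tilde p(ax)\,dx.$$
The second term is $o(m^{-1/2})$. The integral tends to $\log\mathbb Ee^{itZ}$ by dominated convergence. Hence both variables converge in law to $Z$.

For some phase $\vartheta$, we have $1-|\varphi(t)|=\int\{1-\cos(tx-\vartheta)\}\tilde p(x)\,dx$. Restricting this integral to $|x|\le\pi\max(1,1/|t|)$ gives $1-|\varphi(t)|\ge c\min(|t|^\alpha,1)$. Also $\int|\varphi|^2\le C$, because $\tilde p$ is bounded. Therefore $|\varphi(t/a)|^{m-1}\le e^{-c|t|^\alpha}$ for $|t|\le a$, and its integral over $|t|>a$ tends to zero. Fourier inversion finishes the proof. $\square$

**Proof of Theorem 2.1.** For $L>0$ let
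$$e_L(x)=\frac{1\{|x|\le L\}}{2L},\qquad d_L(x)=\frac{3x\,1\{|x|\le L\}}{2L^3}.$$
Their moments of orders $(0,1)$ are $(1,0)$ and $(0,1)$, respectively. For $L/2\le L'\le L$, both $e_L-e_{L'}$ and $L(d_L-d_{L'})$ are bounded multiples of $(L,2)$-atoms. Lemma 2.3 and summation over dyadic scales give
$$\chi_m(e_L-e_1)\le CL^2/a^2,\qquad\chi_m(d_L-d_1)\le CL/a^2,\qquad1\le L\le a.\tag{2.3}$$
Define $\beta_m(p)=m\chi_m(d_1)$. Lemma 2.2 with $k=1$ gives $\chi_m(d_a)\le C/a$, so (2.3) gives $\beta_m(p)\le Cm/a$.

Let $|w|\le L^{-1}1_{[-L,L]}$ with $1\le L\le a$. Then $w-(\int w)e_L-(\int xw)d_L$ is a bounded multiple of an $(L,2)$-atom. By Lemma 2.3 and (2.3),
$$\chi_m\Big(w-e_1\int w-d_1\int xw\Big)\le CL^2/a^2.\tag{2.4}$$
Split $q1_{[-a,a]}$ over the sets $\{L/2<|x|\le L\}$, $L=a,a/2,\dots$, ending with a central interval $[-L,L]$ for which $1\le L<2$. The piece at scale $L$ is $CL^{-\alpha}$ times a function $w$ as above. The errors in (2.4) therefore add up to at most
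$$C\sum_LL^{2-\alpha}/a^2\le CH_m/m.$$

The remaining piece $q_\infty=q1\{|x|>a\}$ satisfies $\int|q_\infty|\le C/m$ and $\int q_\infty^2/p\le C/m$. Moreover $\int e_a^2/p\le Cm$. Lemma 2.1 gives $\chi_m(q_\infty-e_a\int q_\infty)\le C/m$, and by (2.3) we may replace $e_a$ by $e_1$. When all the pieces are added, the coefficients of $e_1$ cancel because $\int q=0$. Thus
$$\chi_m\Big(q-d_1\int\tau_aq\Big)\le CH_m/m,$$
which proves (2.1). If $\alpha>1$, then $\beta_m(p)|\int(x-\tau_a)q|\le C(m/a)a^{1-\alpha}=C$, which proves the second assertion.

To prove (2.2), work under $\tilde p$ and fix $0<\varepsilon\le1$. By (2.3), for large $m$,
$$|a\chi_m(d_1)-a\chi_m(d_{\varepsilon a})|\le C\varepsilon.\tag{2.5}$$
Let $f_m$ and $f_m^-$ be the two densities in Lemma 2.4, and put $R_m=(d_\varepsilon*f_m^-)/f_m$. A change of variables gives $a^2\chi_m(d_{\varepsilon a})^2=\mathbb ER_m(Z_m)^2$ and
$$R_m(Z_m)=\mathbb E\Big[\sum_{i=1}^mg(U_i)\,\Big|\,S_m\Big],\qquad g=\frac{a\,d_{\varepsilon a}}{m\tilde p}.$$
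Here $\mathbb Eg(U)=0$, $|g|\le C_\varepsilon$ and $\mathbb E|g(U)|\le C_\varepsilon/m$. Hence
$$\mathbb ER_m(Z_m)^4\le m\mathbb Eg^4+3(m\mathbb Eg^2)^2\le C_\varepsilon.$$
By Lemma 2.4, $R_m\to(d_\varepsilon*f)/f$ locally uniformly. Uniform integrability now gives
$$a^2\chi_m(d_{\varepsilon a})^2\to\int(d_\varepsilon*f)^2/f.$$
As $\varepsilon\to0$, we have $d_\varepsilon*f\to-f'$ and $|d_\varepsilon*f|\le Cf$, so this integral tends to $J$. Together with (2.5), this proves (2.2). $\square$

## 3. Asymptotic minimax gain over the Phase II mean.

Let $P$ be the law of $(X,Y)$. For any law $Q$, write $\theta(Q)$ and $\sigma^2(Q)$ for the mean and variance of $Y$, and put $\sigma^2=\sigma^2(P)$.

**Assumption 3.1** $|Y|\le1$ and $\sigma^2>0$. If $\alpha=1$, the limit $\gamma\triangleq\lim_{b\to\infty}\operatorname{Cov}_P(Y,\tau_b(U))/\log b$ exists.

**Assumption 3.2** $n/N\to K\in(0,1)$.

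Under Assumptions 2.1–2.2, the limit in Assumption 3.1 exists whenever $\mathbb E[Y\mid U=x]$ has limits at $\pm\infty$. For $\alpha>1$ we put $\gamma=\operatorname{Cov}_P(Y,U)$.

**Definition 3.1.** An *estimator* is a measurable function $T$ of $(X_i,Y_i)_{i\le n}$ and $\bar u_N$. For $0<\delta\le1/2$, let $\mathcal N_\delta=\{Q\ll P:|dQ/dP-1|\le\delta\}$. The *gain* of $T$ at $Q$ and the *minimax gain* are
$$G_N(T,Q)\triangleq1-\frac{n\,\mathbb E_Q(T-\theta(Q))^2}{\sigma^2(Q)},\qquad\mathcal G_N(\delta)\triangleq\sup_T\inf_{Q\in\mathcal N_\delta}G_N(T,Q).$$

The Phase II mean $\bar Y$ has gain zero, so $\mathcal G_N(\delta)\ge0$. Estimators in the supremum may depend on $P$. Define a rate $r_N$ and a constant $\Gamma$ as follows.

| Tail index | $r_N$ | $\Gamma$ |
|---|---|---|
| $\alpha=2$ | $1/\log N$ | $2(1-K)\gamma^2/\{(c_++c_-)\sigma^2\}$ |
| $1<\alpha<2$ | $N^{1-2/\alpha}$ | $(1-K)^{2-2/\alpha}J\gamma^2/(K\sigma^2)$ |
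| $\alpha=1$ | $(\log N)^2/N$ | $J\gamma^2/(K\sigma^2)$ |

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.2 and 3.1–3.2 hold with $1\le\alpha\le2$.*

*(i) For every $\delta$, $\limsup_N\mathcal G_N(\delta)/r_N\le\Gamma$.*

*(ii) For every $\eta>0$ there are positive weights $w_i^0$, summing to one, such that $T^0=\sum_iw_i^0Y_i$ satisfies*
$$\lim_{\delta\to0}\liminf_{N\to\infty}\inf_{Q\in\mathcal N_\delta}\frac{G_N(T^0,Q)}{r_N}\ge(1-\eta)\Gamma.\tag{3.1}$$
*These weights use only $U_1,\dots,U_n$ and $\bar u_N$, and depend on $P$ only through $\alpha$ and $c_\pm$.*

The next theorem covers $\alpha<1$. It also shows that for $1<\alpha<2$ the rate cannot be improved by enlarging Phase I.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, there is $C=C(P,\delta)$ such that, for all $N>n\ge1$,*
$$\mathcal G_N(\delta)\le Cn^{1-2/\alpha}\ \text{ if }1<\alpha<2,\qquad\mathcal G_N(\delta)\le C/n\ \text{ if }\alpha<1.$$

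Both upper bounds on the gain rest on the following lemma.

**Lemma 3.1.** *Let $Q_t\in\mathcal N_\delta$ for $|t|\le t_0$, where $\ell_t=dQ_t/dP$ is continuously differentiable in $t$ with bounded derivative. Let $s_t=\dot\ell_t/\ell_t$, and let $p_t$ be the density of $U$ under $Q_t$. Then*
$$\mathcal G_N(\delta)\inf_t\sigma^2(Q_t)\le\sup_t\Big\{\operatorname{Var}_t(s_t-Y)+\frac{I_m(\dot p_t;p_t)}n\Big\}+\frac{\pi^2}{nt_0^2}.$$

**Proof.** Let $\langle\cdot\rangle$ denote averaging with the prior density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$, whose Fisher information is $\pi^2/t_0^2$. The derivative of $\theta(Q_t)$ is $\operatorname{Cov}_t(Y,s_t)$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\big\langle\mathbb E_t(T-\theta(Q_t))^2\big\rangle\ge\frac{\langle\operatorname{Cov}_t(Y,s_t)\rangle^2}{\langle n\operatorname{Var}_t(s_t)+I_m(\dot p_t;p_t)\rangle+\pi^2/t_0^2}.$$
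Multiply by $n$, and use $x^2/y\ge2x-y$ together with
$$2\operatorname{Cov}_t(Y,s_t)-\operatorname{Var}_t(s_t)=\sigma^2(Q_t)-\operatorname{Var}_t(s_t-Y).$$
This bounds $\langle\sigma^2(Q_t)G_N(T,Q_t)\rangle$ by the right side of the claim. $\square$

Put $\kappa_N=1$ for $\alpha>1$ and $\kappa_N=\log N$ for $\alpha=1$. Under the assumptions of Theorem 3.1, if $b=\varepsilon a$ with $\varepsilon$ fixed and $\delta_N\to0$, then uniformly over $Q\in\mathcal N_{\delta_N}$,
$$\mathbb E_Q|\tau_b(U)|\le C\kappa_N,\qquad\operatorname{Cov}_Q(Y,\tau_b(U))=\kappa_N\{\gamma+o(1)\}.\tag{3.2}$$
The second statement holds under $P$ by the definition of $\gamma$, and changing $P$ to $Q$ alters the covariance by $O(\delta_N\kappa_N)$.

**Proof of Theorem 3.1(i) and Theorem 3.2.** Let $\Lambda(t)=\log\mathbb E_Pe^{tY}$.

a) First take $\ell_t=e^{tY-\Lambda(t)}$. Then $s_t-Y$ is constant, $|\dot p_t|\le2p_t$, and $\int\tau_a\dot p_t=\operatorname{Cov}_t(Y,\tau_a(U))$. For small $t$, $p_t$ satisfies Assumption 2.1 with constant $2A$.

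If $\alpha<1$, then $|\int\tau_a\dot p_t|\le Ca^{1-\alpha}$, so Theorem 2.1 gives $I_m(\dot p_t;p_t)\le C$ for all $m$. Lemma 3.1 with a small fixed $t_0$ proves this case of Theorem 3.2.

If $1\le\alpha<2$, take $t_0=(Nr_N)^{-1/4}\to0$. Since $m^{1-1/\alpha}\kappa_N\to\infty$, Theorem 2.1 and (3.2) give, uniformly in $|t|\le t_0$,
$$I_m(\dot p_t;p_t)=m^{2-2/\alpha}\kappa_N^2\{J\gamma^2+o(1)\}.$$
Also $1/(nt_0^2)=o(r_N)$. Lemma 3.1 proves Theorem 3.1(i) for these $\alpha$.

b) The remaining cases have $\alpha>1$. We modify the path so that the tails cancel a fraction $\lambda\in[0,1]$ of the change in the mean of $U$. For large $b$, put
$$\zeta=\frac{\tau_b-\mathbb E_P\tau_b(U)}{\operatorname{Cov}_P(\tau_b(U),U)},\qquad V_b=\mathbb E_P\tau_b(U)^2,\qquad B=b/V_b.$$
Then $\int\zeta p=0$ and $\int x\zeta p=1$. As $b\to\infty$, we have $\int\zeta^2p\sim1/V_b$, $|\zeta|\le CB$ and $B\to\infty$. Define
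$$\ell_t=e^{tY-\Lambda(t)}-\lambda\Delta(t)\zeta(U),\qquad\Delta(t)=\mathbb E_P\big[(e^{tY-\Lambda(t)}-1)U\big].$$
Here $\Delta(t)=O(|t|)$ and $\Delta'(t)=\gamma+O(|t|)$. Take $t_0=\varepsilon/B$. Then $|\ell_t-1|\le C\varepsilon$, so the path lies in $\mathcal N_\delta$ for small $\varepsilon$. Differentiation gives
$$s_t-Y+\Lambda'(t)=\lambda\zeta(U)\,\frac{(Y-\Lambda'(t))\Delta(t)-\Delta'(t)}{\ell_t}.$$
Consequently,
$$\operatorname{Var}_t(s_t-Y)\le(1+C\varepsilon)\lambda^2\{\gamma^2+o(1)\}/V_b.\tag{3.3}$$

The first moment of $\dot p_t$ is $(1-\lambda)\Delta'(t)$. Hence $\dot p_t=(1-\lambda)\Delta'(t)\zeta p+q$, where $\int q=\int xq=0$ and $|q|\le CBp_t$. Apply Lemma 2.1 to the first term and Theorem 2.1 to the second:
$$I_m(\dot p_t;p_t)^{1/2}\le(1+C\varepsilon)(1-\lambda)\{|\gamma|+o(1)\}\sqrt{m/V_b}+CBH_m.\tag{3.4}$$

For $1<\alpha<2$, take $\lambda=1$, $b=n^{1/\alpha}$ and a small fixed $\varepsilon$. Then $V_b\asymp b^{2-\alpha}$ and $B\asymp b^{\alpha-1}$. For large $n$ and every $m$, Lemma 3.1 gives
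$$\mathcal G_N(\delta)\le C(V_b^{-1}+B^2/n)\le Cn^{1-2/\alpha}.$$
For bounded $n$ use $\mathcal G_N\le1$. This finishes Theorem 3.2.

For $\alpha=2$, take $\lambda=m/N$, $b=\sqrt N/(\log N)^2$ and $\varepsilon=1/\log N$. Then $V_b\sim\frac12(c_++c_-)\log N$, while $B^2H_m^2$ and $t_0^{-2}$ are $O(N/(\log N)^4)$. Since $\lambda^2+(1-\lambda)^2m/n=m/N$, Lemma 3.1 with (3.3) and (3.4) gives
$$\sigma^2\mathcal G_N(\delta)\le\{(1-K)\gamma^2+o(1)\}/V_b.$$
This is the remaining case of Theorem 3.1(i). $\square$

The attaining estimator adds a small nonlinear correction to $\bar Y$. Its risk involves the functional $2F'-F^2$, which is familiar from second order minimax estimation of a normal mean (Bickel, 1981).

**Proof of Theorem 3.1(ii).** Let $F$ be smooth with compact support, and let $0<\varepsilon\le1$. Both are chosen below. For $\alpha<2$, put
$$b=\varepsilon a,\qquad v_m=a,\qquad z=\int_{\varepsilon<|x|\le1}x\,\Pi(dx).$$
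For $\alpha=2$, put $b=a$, $v_m^2=\frac12(c_++c_-)m\log m$ and $z=0$. Write $\tau_i=\tau_b(U_i)$, $\bar\tau=n^{-1}\sum_{i\le n}\tau_i$ and $\omega=m/(nv_m)$. Define
$$W=\frac{S_m-m\bar\tau}{v_m}-z,\qquad w_i^0=\frac1n\big\{1+\omega F(W)(\tau_i-\bar\tau)\big\}.\tag{3.5}$$
These weights sum to one. Given $F$, they are positive for small $\varepsilon$ and large $N$. The estimator is
$$T^0=\bar Y+\omega\hat\gamma F(W),\qquad\hat\gamma=\frac1n\sum_{i\le n}Y_i(\tau_i-\bar\tau).$$

By a diagonal argument, it suffices to bound the gain from below along an arbitrary sequence $Q\in\mathcal N_{\delta_N}$ with $\delta_N\to0$. All expectations below are under $Q$, and $\theta=\theta(Q)$. The moment $\mathbb E\tau_1^2$ is $O(b^{2-\alpha})$ for $\alpha<2$ and $O(\log N)$ for $\alpha=2$. Therefore
$$\mathbb E\tau_1^2/n=o(\kappa_N^2),\qquad\omega\,\mathbb E\tau_1^2=o(\kappa_N),\qquad n\omega\kappa_N\to\infty.\tag{3.6}$$
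By (3.2) and the first of these relations, $\hat\gamma/\kappa_N\to\gamma$ in $L^2$.

Let $W^-$ and $\hat\gamma^-$ be computed with $(Y_1,\tau_1)$ replaced by $(0,0)$. They are independent of the first observation, and
$$W=W^--\omega\tau_1,\qquad\mathbb E|\hat\gamma-\hat\gamma^-|\le C\kappa_N/n.$$
Symmetry, Taylor's formula and (3.6) give
$$
\begin{aligned}
\mathbb E[(\bar Y-\theta)\hat\gamma F(W)]
&=\mathbb E[(Y_1-\theta)\hat\gamma^-F(W^--\omega\tau_1)]+O(\kappa_N/n)\\
&=-\omega\operatorname{Cov}(Y_1,\tau_1)\,\mathbb E[\hat\gamma^-F'(W^-)]+O(\omega^2\kappa_N\mathbb E\tau_1^2+\kappa_N/n)\\
&=-\omega\kappa_N^2\{\gamma^2\,\mathbb EF'(W)+o(1)\}.
\end{aligned}
$$
It follows that
$$\sigma^2(Q)\,G_N(T^0,Q)=n\omega^2\kappa_N^2\big\{\gamma^2\,\mathbb E(2F'-F^2)(W)+o(1)\big\}.\tag{3.7}$$

Let $\alpha<2$. We have $W=Z_m-(m/a)(\bar\tau-\mathbb E\tau_1)+o(1)$. The first term converges in law to $Z$ by Lemma 2.4, and the second has mean zero and variance at most $C\varepsilon^{2-\alpha}$. Since $2F'-F^2$ is bounded and Lipschitz,
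$$\liminf_N\mathbb E(2F'-F^2)(W)\ge\mathbb E(2F'-F^2)(Z)-C_F\varepsilon^{1-\alpha/2}.$$
Integration by parts gives
$$\mathbb E(2F'-F^2)(Z)=J-\int(F+f'/f)^2f.$$
Choose $F$ close to $-f'/f$ in $L^2(f)$, and then choose $\varepsilon$ small. The lower limit is then at least $(1-\eta)J$. As $n\omega^2\kappa_N^2\sim K^{-1}(1-K)^{2-2/\alpha}r_N$, (3.7) proves (3.1).

Let $\alpha=2$. The terms of $S_m$ that exceed $a$ in absolute value contribute $O_p(a)=o_p(v_m)$. Lindeberg's theorem, applied to the truncated terms in both samples, shows that $W$ converges in law to a centered normal variable with variance $1/K$. This law has Fisher information $K$. As above, we can choose $F$ so that the limit of $\mathbb E(2F'-F^2)(W)$ is at least $(1-\eta)K$. Since
$$n\omega^2\sim\frac{2(1-K)}{K(c_++c_-)}\,r_N,$$
(3.7) again proves (3.1). $\square$

## 4. Calibrated weights and the threshold √2.

The weights (3.5) need not solve (1.1). We now determine when that equation can be imposed without losing the gain.

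**Definition 4.1.** An estimator $T=\sum_{i\le n}w_iY_i$ is *calibrated* if its weights are nonnegative, sum to one, and satisfy (1.1) whenever $\min_{i\le n}U_i<\bar u_N<\max_{i\le n}U_i$. The weights may be any functions of the Phase II data and $\bar u_N$.

Empirical likelihood and exponential tilting, with an unrestricted multiplier, give calibrated estimators. Any weights may be used when $\bar u_N$ is outside the Phase II range.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.2 and 3.1–3.2 hold.*

*(i) If $\sqrt2<\alpha\le2$, then for every $\eta>0$ there is a calibrated estimator that satisfies (3.1) and whose weights do not use the responses.*

*(ii) Suppose that $0<\alpha<\sqrt2$ and*
$$\liminf_{x\to\infty}\mathbb E_P\big[(Y-\theta(P))^2\mid U=x\big]>0.\tag{4.1}$$
*For every $\delta$ there is $c>0$ such that, for all large $N$, every calibrated estimator satisfies*
$$\sup_{Q\in\mathcal N_\delta}\frac{\mathbb E_Q(T-\theta(Q))^2}{\mathbb E_Q(\bar Y-\theta(Q))^2}\ge1+cN^{1-\alpha}.$$

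Condition (4.1) holds for every nondegenerate binary response. Under it, the worst-case ratio stays bounded away from one for a Cauchy auxiliary variable, and it diverges for $\alpha<1$.

**Proof.** (i) Start from (3.5) and put $\hat u=\sum_iw_i^0U_i$. If $\bar u_N$ is strictly inside the Phase II range, let $j$ index the largest Phase II value when $\bar u_N\ge\hat u$, and the smallest otherwise. Put
$$\xi=\frac{\bar u_N-\hat u}{U_j-\hat u}\in[0,1),\qquad w_i=(1-\xi)w_i^0+\xi1\{i=j\}.$$
In all other cases put $\xi=0$ and $w_i=w_i^0$. The resulting estimator $T$ is calibrated, and $|T-T^0|\le2\xi$. We show that the mean squared errors of $T$ and $T^0$ differ by $o(r_N/N)$, uniformly over $Q\in\mathcal N_{1/2}$.

Fix a small $\epsilon_0>0$, and take $s\in(4/3,\alpha)$ close to $\alpha$. Let $\mu=\mathbb E_QU$, let $\bar u_n$ be the Phase II mean of $U$, and put $D=|\bar u_N-\mu|+|\hat u-\mu|$. We have
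$$\hat u=\bar u_n+\omega F(W)\Big(\frac1n\sum_{i\le n}\tau_i^2-\bar\tau\bar u_n\Big).$$
Since $\omega\le C/a$, $|\bar\tau|\le a$ and $|\bar\tau|\le1+n^{-1}\sum\tau_i^2$, it follows that
$$D\le|\bar u_N-\mu|+C|\bar u_n-\mu|+\frac Ca\Big(1+\frac1n\sum_{i\le n}\tau_i^2\Big).$$
For independent centered variables and $1\le s\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum V_i|^s\le2\sum\mathbb E|V_i|^s$. So the first two terms have $L^s$ norm $O(N^{1/s-1})$. The last has $L^2$ norm $O(a^{1-s})$, because $\mathbb E\tau_1^2\le Ca^{2-s}$ and $\mathbb E\tau_1^4/n\le Ca^{4-2\alpha}$. For $s$ close enough to $\alpha$,
$$\|D\|_s\le CN^{1/\alpha-1+\epsilon_0}.$$

Put $b_*=N^{1/\alpha-\epsilon_0}$. Outside an event of probability at most $2\exp(-cN^{\alpha\epsilon_0})$, Phase II contains a value above $b_*$ and a value below $-b_*$. In that case $\xi\le4D/b_*$ for large $N$. This is trivial if $D>b_*/4$, and otherwise it follows from $|U_j-\hat u|\ge b_*/2$. Hence
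$$\|\xi\|_s\le CN^{-1+2\epsilon_0}.$$

Next, $|\hat\gamma|\le2n^{-1}\sum|\tau_i|$ is bounded in $L^4$, because $\mathbb E|\tau_1|\le C$, $\mathbb E\tau_1^2\le Cn$ and $\mathbb E\tau_1^4\le Cn^3$. As $\omega\le CN^{-1/2}$, we obtain $\|T^0-\theta(Q)\|_4\le CN^{-1/2}$. By Hölder's inequality and $\xi^2\le\xi^s$, the two mean squared errors differ by at most
$$4\|T^0-\theta(Q)\|_4\|\xi\|_{4/3}+4\mathbb E\xi^s\le C\big(N^{-3/2+2\epsilon_0}+N^{-s(1-2\epsilon_0)}\big).$$
For $\alpha>\sqrt2$ we have $2/\alpha<\min(3/2,\alpha)$. With $\epsilon_0$ small and $s$ close to $\alpha$, the bound is $O(N^{-2/\alpha-c})=o(r_N/N)$.

(ii) By (4.1) and boundedness of $Y$, there is $c_0\in(0,1]$ such that
$$P(|Y-\theta(P)|\ge c_0\mid U=x)\ge c_0$$
for all large $x$. Decreasing $\delta$ only strengthens the claim, so assume $\delta\le c_0/4$. For $j\le n<k\le N$, let $E_{jk}$ be the event that

- $4a\le U_j\le5a$ and $|Y_j-\theta(P)|\ge c_0$;
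- $|U_i|\le a$ for all $i\ne j,k$;
- $U_j-c_0a/2<\bar u_N<U_j$.

Given the first two conditions, the third places $U_k$ in an interval of length $c_0Na/2$. For large $N$ this interval lies in $[Na,7Na]$. The events $E_{jk}$ are therefore disjoint. Since $a^\alpha=m$, Assumption 2.1 gives, uniformly over $Q\in\mathcal N_\delta$,
$$Q\Big(\bigcup_{j,k}E_{jk}\Big)\ge c\,nm\,a^{-\alpha}(1-C/m)^{N-2}(Na)^{-\alpha}\ge cN^{-\alpha}.\tag{4.2}$$

On $E_{jk}$ the target $\bar u_N$ is strictly inside the Phase II range. By (1.1) and nonnegativity,
$$c_0a/2>U_j-\bar u_N=\sum_{i\le n}w_i(U_j-U_i)\ge3a(1-w_j).$$
Thus $|T-Y_j|\le2(1-w_j)<c_0/2$, and so $|T-\theta(P)|\ge c_0/2$.

Let $\tilde T$ be the projection of $T$ on the interval $[\theta(P)-c_0/4,\theta(P)+c_0/4]$. This interval contains $\theta(Q)$ for every $Q\in\mathcal N_\delta$. Hence
$$(T-\theta(Q))^2\ge(\tilde T-\theta(Q))^2+(T-\tilde T)^2,$$
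and the last term is at least $c_0^2/16$ on each $E_{jk}$. By (4.2), $G_N(T,Q)\le G_N(\tilde T,Q)-cN^{1-\alpha}$ for every $Q\in\mathcal N_\delta$. Therefore
$$\inf_{Q\in\mathcal N_\delta}G_N(T,Q)\le\mathcal G_N(\delta)-cN^{1-\alpha}.$$
For $\alpha<\sqrt2$, Theorems 3.1 and 3.2 give $\mathcal G_N(\delta)=o(N^{1-\alpha})$. This proves (ii). $\square$

## 5. Conclusion.

We have shown that, for a bounded response, a constant selection probability and two-sided power tails, the fixed efficiency gain of Chan et al. cannot be extended to infinite variance by any use of the Phase I mean.

The two infinite-variance distributions in their simulations behave very differently. Take $K=1/4$, as they do, and $Y=1\{U>0\}$. For the $t_2$ distribution, $c_\pm=1$ and $\gamma^2=1/2$, so the leading term of the minimax gain is $3/(2\log N)$. For the Cauchy distribution, $J=1/2$ and $\gamma=1/\pi$, so it is $8(\log N)^2/(\pi^2N)$. At $N=10^4$ these leading terms are about $16\%$ and $0.7\%$. In the Cauchy case every calibrated estimator has a worst-case relative loss that does not vanish.

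The threshold $\sqrt2$ concerns mean squared error and comes from an event of probability of order $N^{-\alpha}$, which a limit law would not detect. We have not settled the case $\alpha=\sqrt2$, or whether particular GEL weights attain $\Gamma$ above it. The results also do not cover unequal selection probabilities, vector-valued $u$, or heavy-tailed responses such as those in Tables 2 and 3 of Chan et al.

## References.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2014). Fisher information and convergence to stable laws. *Bernoulli* **20** 1620–1646.

Chan, K. C. G., Liu, F., Yam, S. C. P. and Yung, S. P. A sharper rate of convergence of generalized empirical likelihood weights for incorporating auxiliary data information. Manuscript.

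Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7** 343–350.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Statist.* **81** 1–14.

Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inform. Theory* **66**. arXiv:1905.11913.

Marchaud, A. (1927). Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.* **6** 337–425.

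Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions.* American Mathematical Society, Providence.
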